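# Counting the Interaction Patterns of Markov Blanket Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov blanket (MB) structure specifies which sets of variables may interact in the prediction of a target. We count the distinct patterns of interaction that arise when there are $m$ predictors and interactions among at most $k$ of them are recorded. For every fixed $k\ge3$, MB structures outnumber patterns by a factor of $2^{(c_k+o(1))m^{k/(k-1)}}$, where $c_k=(1-1/k)\,((k-1)!)^{1/(k-1)}$. In particular, interactions of order at most three already give $2^{m^2/2-o(m^2)}$ patterns. The ratio drops sharply at $k=\log_2m$, but it is $\exp((\tfrac12+o(1))(\log_2m)^2)$ even when all orders are recorded. By contrast, the ratio of Bayesian network structures to their Markov equivalence classes is known to be bounded.

## 1. INTRODUCTION

A probabilistic classifier describes the conditional distribution of a target variable given a set of predictors. In a Bayesian network (BN), this distribution depends only on the arcs that enter the target and its children. These arcs form the *Markov blanket* (MB) *structure* of the target. Visweswaran and Cooper (2014) defined MB structures as representatives of the factorizations of the conditional distribution, and gave a formula for their number.

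The conditional distribution does not display its factorization, however. It displays the sets of predictors that interact in the log odds of the target, and different MB structures can produce the same interactions. This raises a question: how many MB structures can be told apart by their interactions, and how does the answer depend on the highest order of interaction that is examined?

The corresponding question for joint distributions is well studied. Gillispie and Perlman (2001) enumerated the Markov equivalence classes of small BN structures, and Schmid and Sly (2022) proved that the ratio of structures to classes tends to a constant. For classifiers, earlier work has defined search spaces that avoid equivalent structures (Acid, de Campos et al. 2005) and has described the logistic regression model associated with a structure (Roos, Wettig et al. 2005; Varando, Bielza et al. 2015). Pairwise interactions give rise to moral graphs, which have been characterized by elimination orderings (Li, Korb et al. 2019). We know of no earlier count of the interaction patterns of order three or more.

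We determine the logarithm of the ratio of structures to patterns, including its leading constant, for every fixed order $k\ge3$ and for every order $k\ge(1+\varepsilon)\log_2m$. The same results hold for the patterns formed by the families of arbitrary BN structures. The constant for fixed order comes from a probabilistic form of the skew Bollobás theorem on pairs of sets, which we prove along the way.

Sections 2 and 3 give background on BNs and MBs and define interaction patterns. Sections 4 and 5 count the patterns of fixed order and of high order. Section 6 compares the counts, and Section 7 summarizes.

## 2. BAYESIAN NETWORKS

A BN structure is a directed acyclic graph (DAG) on labeled nodes. The *family* $F_v$ of a node $v$ consists of $v$ and its parents. We write $[m]=\{1,\dots,m\}$, and $\log$ denotes the logarithm to base 2.

Let $BN(m)$ be the number of DAGs on $[m]$. Fixing a topological order shows that $2^{\binom m2}\le BN(m)\le m!\,2^{\binom m2}$. More precisely, there are constants $\lambda>0$ and $\rho=1.488\ldots$ such that

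$$BN(m)\sim\lambda\, m!\,2^{\binom m2}\rho^{-m} \tag{1}$$

(Robinson 1973; Stanley 1973).

An *$s$-split* is a pair $(H,U)$, where $H$ is a DAG on $[m]$ and $U$ is a set of $s$ nodes that no arc enters from outside. Every DAG occurs in at least one $s$-split. By Equation 1, the number of $s$-splits is

$$\binom ms 2^{s(m-s)}BN(s)\,BN(m-s)=\Theta(BN(m)), \tag{2}$$

uniformly for $0\le s\le m$. Consider a uniformly random $s$-split, and condition on $U$. The DAGs on $U$ and on its complement are then uniform, each arc from $U$ to its complement is present with probability $1/2$, and all these choices are independent.

The *pattern of order $k$* of a DAG is the collection of nonempty sets of at most $k$ nodes that lie in some family. Let $DP_k(m)$ be the number of distinct patterns of order $k$ of DAGs on $[m]$. It is nondecreasing in $k$. Adding isolated nodes shows that it is also nondecreasing in $m$.

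## 3. MARKOV BLANKETS AND INTERACTION PATTERNS

Consider a domain of $n=m+1$ variables, consisting of a target $T$ and predictors indexed by $[m]$. An MB structure is a DAG on these variables in which every arc ends at $T$ or at a child of $T$. We group the terms in the formula of Visweswaran and Cooper (2014) by the number $j$ of predictors that are not children. This gives

$$MB(n)=\sum_{j=0}^m\binom mj2^{j}\,2^{j(m-j)}BN(m-j)=\Theta(BN(m)). \tag{3}$$

The estimate follows from Equation 2, because $\sum_j2^j/BN(j)$ converges.

The *scope* of $T$ is its set of parents, and the scope of a child $c$ of $T$ is $F_c\setminus\{T\}$. The *interaction pattern of order $k$* of an MB structure is the collection of nonempty sets of at most $k$ predictors that lie in some scope. For $k\ge m$ we call it the *full pattern*. Let $IP_k(n)$ be the number of distinct interaction patterns of order $k$.

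To explain the definition, suppose that $T\in\{0,1\}$, that each predictor takes the values $\pm1$, and that all probabilities are positive. The log odds has a unique expansion

$$f(x)=\ln\frac{P(T=1\mid x)}{P(T=0\mid x)}=\sum_{S\subseteq[m]}\beta_S\,\chi_S(x),\qquad \chi_S(x)=\prod_{i\in S}x_i .$$

It is well known that $f$ is a sum of one function of each scope (Roos, Wettig et al. 2005; Varando, Bielza et al. 2015). We record an elementary consequence.

**Proposition 1.** *Let $G$ be an MB structure with full pattern $K$.*

*(a) For almost all parameterizations of $G$, the nonempty sets $S$ with $\beta_S\ne0$ are exactly the members of $K$.*

*(b) If $G'$ also has full pattern $K$, then a nonempty open set of parameterizations of $G$ gives conditional distributions that $G'$ also represents.*

*Proof.* The function $f$ lies in the span of $1$ and the $\chi_S$ with $S\in K$. Let $f_0=\sum_F\chi_F$, where $F$ runs over the maximal members of $K$. Each such $F$ is a scope. Every function in the span that is close enough to $f_0$ is a constant plus $\sum_Fg_F$, where $g_F$ depends only on the predictors in $F$ and $|g_F-\chi_F|<1$.

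Every such function is a log odds for $G$. Indeed, the term contributed by $T$ is an arbitrary function of its parents. If $F$ is the scope of a child $c$, fix the other predictors in $F$. The values $g_+$ and $g_-$ of $g_F$ at $x_c=\pm1$ have opposite signs, so $pe^{g_+}+(1-p)e^{g_-}=1$ for some $p\in(0,1)$. Give $x_c=1$ probability $p$ when $T=0$ and probability $pe^{g_+}$ when $T=1$. Then $c$ contributes $g_F$. The remaining children can be made to contribute zero.

Thus one neighborhood of $f_0$ in the span is represented by every structure with full pattern $K$. Its preimage in the parameter space of $G$ is open and nonempty, which proves (b). Each $\beta_S$ with $S\in K$ is therefore a nonconstant analytic function on a connected parameter space. Its zero set has measure zero, which proves (a). ∎

So structures with different full patterns can almost always be told apart from the conditional distribution of the target, while structures with the same full pattern cannot. The rest of the paper is purely graphical.

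**Lemma 1.** *For $k\ge1$,*

$$IP_k(n)=\sum_{u=0}^m\binom mu DP_k(u). \tag{4}$$

*Proof.* The singletons in an interaction pattern identify the union $U$ of the scopes. Restrict the MB structure to $U$. If $T$ has parents, choose one and draw arcs to it from the others. The result is a DAG on $U$ with the same pattern. Conversely, any DAG on $U$ becomes an MB structure with the same pattern when $T$ is made a parent of every node in $U$. ∎

For example, DAGs on 0, 1, 2 and 3 nodes have 1, 1, 2 and 8 full patterns. Hence the 15 MB structures on three variables have 5 full patterns, and the 153 MB structures on four variables have 18.

For $u<m$ we have $DP_k(u)\le BN(u)$, and Equation 1 gives $\binom muBN(u)=O(2^{-m}BN(m))$. Therefore

$$DP_k(m)\le IP_k(n)\le\min\left\{2^mDP_k(m),\ DP_k(m)+O(m2^{-m}BN(m))\right\}. \tag{5}$$

## 4. COUNTING INTERACTION PATTERNS OF FIXED ORDER

**Theorem 1.** *For every fixed $k\ge3$, as $m=n-1\to\infty$,*

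$$\log\frac{MB(n)}{IP_k(n)}=(c_k+o(1))\,m^{k/(k-1)},\qquad c_k=\frac{k-1}{k}\,\big((k-1)!\big)^{1/(k-1)}. \tag{6}$$

*The same formula holds for $\log(BN(m)/DP_k(m))$.*

Throughout this section $r=k-1\ge2$. A DAG on $[m]$ is *ordered* if $F_v\subseteq[v]$ for every $v$. Let $OP_k(m)$ be the number of patterns of order $k$ of ordered DAGs. Then $OP_k(m)\le DP_k(m)\le m!\,OP_k(m)$. By Equations 3 and 5, it suffices to prove

$$\log OP_k(m)=\binom m2-(c_k+o(1))\,m^{1+1/r}. \tag{7}$$

The idea is that a family can be read from the pattern if it contains an $r$-set that lies in no other family. Reserving such a set for every node restricts the other families, and the second term of Equation 7 is the least possible cost of doing so.

### The lower bound

Call the following nodes *markers*: $z_j=j$ for $j<r$, and $z_j=r+\binom{j-1}{r}$ for $j\ge r$. For $j\ge r$ there are $\binom{j-1}{r-1}$ integers $v$ with $z_j\le v<z_{j+1}$. Assign to them, bijectively, the $r$-sets of markers whose largest element is $z_j$. Let $A_v$ be the set assigned to $v$. If $v\ge r$ is a marker, then $v\in A_v$.

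Give the nodes $v<r$ no parents. For $r\le v\le m$, let $F_v$ consist of $v$, the set $A_v$, and an arbitrary set of non-markers smaller than $v$. The markers in $F_v$ are exactly those of $A_v$, so $A_v$ lies in no other family. Thus $x\in F_v$ if and only if $A_v\cup\{x\}$ belongs to the pattern, and different choices give different patterns.

Since $\binom{j-1}r\ge(j-r)^r/r!$ for $j\ge r$, there are at most $r+(r!\,v)^{1/r}$ markers in $[v]$. Hence

$$\log OP_k(m)\ge\binom m2-\sum_{v=1}^m\left(r+(r!\,v)^{1/r}\right)=\binom m2-c_km^{1+1/r}-O(m).$$

### The upper bound

An ordered DAG is *saturated* if adding any missing arc $x\to v$ with $x<v$ changes its pattern of order $k$. Every pattern counted by $OP_k(m)$ comes from a saturated DAG. So, for a uniformly random ordered DAG,

$$OP_k(m)\le2^{\binom m2}\Pr(\text{saturated}). \tag{8}$$

Put $D=\lceil\log^2m\rceil$ and $h=\lceil m^{0.95}\rceil$. An ordered DAG is *keyed* if there are a set $V$ of at least $m-3h$ nodes and distinct sets $A_v\subseteq F_v$, for $v\in V$, with the following properties. Each $A_v$ has at most $r$ elements, and each lies in the families of at most $D$ nodes of $V$.

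We use two lemmas. The first shows that keys cannot be avoided, and the second measures their cost.

**Lemma 2.** *For large $m$, the probability that a uniformly random ordered DAG is saturated but not keyed is at most $2^{-m^{1.6}/3}$.*

**Lemma 3.** *Fix $r$. Let $A_1,\dots,A_N$ be distinct subsets of a finite set $\Omega$, each of size at most $r$. For each $v$, let $E_v\subseteq[v-1]$ have size at most $\sqrt b$. Let $S$ be a uniformly random subset of $\Omega$, and let $\mathcal G_v$ be the event that*

$$A_u\not\subseteq A_v\cup S\quad\text{for all }u\in[v-1]\setminus E_v .$$

*If $\Pr(\mathcal G_v)\ge2^{-b}$ for every $v$, then $N\le(1+o(1))\,b^r/r!$ as $b\to\infty$. The $o(1)$ term depends only on $b$ and $r$.*

*Proof of the upper bound in Equation 7.* The *record* of a keyed DAG consists of $V$, the sets $A_v$, and the list of pairs $(u,v)\in V^2$ with $A_u\subseteq F_v$. There are at most $2^m(m+1)^{(r+D)m}=2^{O(m\log^3m)}$ possible records.

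Fix a record. Let $E_v$ be the set of $u<v$ for which $(u,v)$ is listed. Since $\sum_v|E_v|\le Dm$, the set $V'=\{v\in V:|E_v|\le D^2\}$ has $(1-o(1))m$ elements. For $v\in V'$, define $b_v\in[0,\infty]$ by

$$2^{-b_v}=\Pr\big(A_u\not\subseteq A_v\cup S\text{ for all }u\in V'\setminus E_v\text{ with }u<v\big),$$

where $S$ is a uniformly random subset of $[m]$. The sets $A_u$ in this event lie in $[v-1]$. In a random ordered DAG, the sets $F_v\setminus\{v\}$ are independent and uniform over the subsets of $[v-1]$. So the DAG agrees with the record with probability at most $2^{-\sum_{v\in V'}b_v}$.

Fix $y>0$. Apply Lemma 3, with $b=ym^{1/r}$, to the sets $A_v$ for which $b_v\le b$. Its hypothesis holds for large $m$, since $D^2\le\sqrt b$ and discarding the other sets can only increase the probabilities. Thus at most $(y^r/r!+o(1))m$ nodes of $V'$ have $b_v\le ym^{1/r}$, uniformly over records. By bounded convergence,

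$$\sum_{v\in V'}b_v=m^{1/r}\int_0^\infty\big|\{v\in V':b_v>ym^{1/r}\}\big|\,dy\ \ge\ m^{1+1/r}\left(\int_0^{(r!)^{1/r}}\Big(1-\frac{y^r}{r!}\Big)dy-o(1)\right).$$

The last integral equals $c_k$. Summing over records gives $\Pr(\text{keyed})\le2^{-(c_k-o(1))m^{1+1/r}}$. Since $1+1/r\le1.5$, the probability in Lemma 2 is negligible beside this bound. Equation 8 completes the proof. ∎

*Proof of Lemma 2.* Put $a=\lceil m^{0.75}\rceil$, $w=\lceil m^{0.85}\rceil$ and $Y=[m]\setminus[h]$.

*Step 1: choosing a set of tails.* A *gap* is a pair $(x,v)$ with $x\in[h]$, $v\in Y$ and $x\notin F_v$. In a saturated DAG every gap has a *witness*: a set $A\subseteq F_v$ of size at most $r$ such that $A\cup\{x\}$ lies in no family. Fix one witness for each gap.

Let $X_0$ be a random subset of $[h]$ of size $2a$. Call a gap $(x,v)$ *spoiled* if $x\in X_0$ and its witness meets $X_0$. The witness does not contain $x$, so the expected number of spoiled gaps is at most $hm\cdot r(2a/h)^2=4ra^2m/h$. For some $X_0$, therefore, at least $a$ elements of $X_0$ have at most $4ram/h\le w$ spoiled gaps each. So every saturated DAG has a set $X\subseteq[h]$ of size $a$ with the following property.

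(∗) For each $x\in X$, all but at most $w$ of the gaps $(x,v)$ have a witness disjoint from $X$.

Fix $X$, and condition on the presence or absence of every arc other than those from $X$ to $Y$. We show that the conditional probability that (∗) holds and the DAG is not keyed is at most $2^{-aw/2}$. Summing over at most $2^m$ choices of $X$ then proves the lemma.

*Step 2: a matching or a cover.* From now on $A$ ranges over the subsets of $[m]\setminus X$ of size at most $r$. There are at most $(m+1)^r$ of these. The conditioning determines the sets

$$R(A)=\{v\in Y:A\subseteq F_v\}.$$

For each $W\subseteq Y$ with $|W|\le w$, form a bipartite graph $\Gamma_W$. One side is $Y$. The other consists of the sets $A$ with $|R(A)\setminus W|\le D$, and each such $A$ is joined to all of $R(A)$.

Suppose some $\Gamma_W$ has a matching of size at least $|Y|-h$. Let $V$ be the set of matched nodes in $Y\setminus W$, and let $A_v$ be the partner of $v$. Then $|V|\ge m-2h-w\ge m-3h$, so the DAG is keyed whatever the remaining arcs are. By König's theorem, we may therefore assume that every $\Gamma_W$ has a vertex cover of size less than $|Y|-h$. Fix such a cover for each $W$.

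*Step 3: encoding.* The sets $Z_x=\{v\in Y:x\notin F_v\}$, for $x\in X$, are independent uniform subsets of $Y$. For $Z\subseteq Y$, let $Z^\circ$ be the union of the sets $R(A)$ that are contained in $Z$. If a gap $(x,v)$ has a witness $A$ disjoint from $X$, then $v\in R(A)\subseteq Z_x$. Thus (∗) implies that $|Z_x\setminus Z_x^\circ|\le w$ for every $x\in X$. It remains to show, for a uniform $Z\subseteq Y$, that

$$\Pr(|Z\setminus Z^\circ|\le w)\le2^{-w/2}. \tag{9}$$

Start with $W=\emptyset$. While $|W|\le w$ and some $R(A)\subseteq Z$ has more than $D$ elements outside $W$, add that set to $W$.

If the process ends with $|W|>w$, then $Z$ contains a set of more than $w$ elements that is a union of at most $w/D+1$ of the sets $R(A)$. This has probability at most $(m+1)^{r(w/D+1)}2^{-w}=2^{-w+o(w)}$.

Otherwise $|W|\le w$, and every $A$ with $R(A)\subseteq Z$ is a vertex of $\Gamma_W$. Write down one bit for each vertex in the cover of $\Gamma_W$. For a node $v$ the bit says whether $v\in Z$, and for a set $A$ it says whether $R(A)\subseteq Z$. If a vertex $A$ is outside the cover, then all of $R(A)$ is inside the cover. Hence $W$ and these bits determine $Z^\circ$. There are at most $(m+1)^w$ choices for each of $W$ and $Z\setminus Z^\circ$. So this case contributes at most $(m+1)^{2w}2^{-h}=2^{-h+o(h)}$ to the probability in Equation 9. Adding the two cases proves Equation 9. ∎

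The proof of Lemma 3 uses the following strengthening of a theorem of Bollobás (1965).

**Skew Bollobás theorem** (Frankl 1982; Kalai 1984). *Let $(A_i,B_i)$, $1\le i\le N$, be pairs of sets with $|A_i|\le r$, $|B_i|\le t$ and $A_i\cap B_i=\emptyset$. If $A_i\cap B_j\ne\emptyset$ whenever $i<j$, then $N\le\binom{r+t}{r}$.*

We replace each event $\mathcal G_v$ by a set $B_v$ of at most about $b$ elements that meets most of the earlier sets $A_u$. This is in the spirit of hypergraph containers (Balogh, Morris et al. 2015; Saxton and Thomason 2015). The maximization that defines $B_v$ is a standard way of obtaining a spread distribution (see Alweiss, Lovett et al. 2021). Sampling the ground set then removes the sets that $B_v$ misses.

*Proof of Lemma 3.* Let $b$ be large, and put $M=r2^{r+1}b$.

*Step 1: bounded branching.* We claim that for every $Z\subseteq\Omega$ there is a set $C(Z)\subseteq\Omega\setminus Z$, of size at most $M$, that meets every $A_u\supsetneq Z$.

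If there is no such $A_u$, take $C(Z)=\emptyset$. Otherwise let $v$ be the last index with $A_v\supsetneq Z$. The sets $A_u\setminus A_v$, for $u\in[v-1]\setminus E_v$, are nonempty because $\Pr(\mathcal G_v)>0$. Take a maximal pairwise disjoint collection of them, with $\nu$ members. Then $2^{-b}\le\Pr(\mathcal G_v)\le(1-2^{-r})^\nu$, so $\nu\le2^rb$. Let $C(Z)$ be the union of these $\nu$ sets and of the sets $A_u\setminus Z$ for $u\in E_v\cup\{v\}$. It has at most $r(2^rb+\sqrt b+1)\le M$ elements, and the claim follows from maximality.

A *$Z$-path* is a sequence $(x_1,\dots,x_j)$ in which each $x_i$ belongs to $C(Z\cup\{x_1,\dots,x_{i-1}\})$. There are at most $M^j$ such paths of length $j$. If $A_u\supseteq Z$, then the elements of $A_u\setminus Z$ can be listed as a $Z$-path. Taking $Z=\emptyset$ shows that only $O(b^{r-1})$ of the sets have fewer than $r$ elements. We discard those sets and assume that $|A_v|=r$ for all $v$.

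*Step 2: the sets $B_v$.* Put $\eta=b^{-1/4}$. Let $B_v$ be a set $B\subseteq\Omega\setminus A_v$ that maximizes

$$2^{\eta|B|}\Pr(\mathcal G_v\text{ and }S\cap B=\emptyset).$$

The maximum is at least $2^{-b}$ and at most $2^{-(1-\eta)|B_v|}$, so $|B_v|\le b/(1-\eta)$. Let $\mu$ be the distribution of $S$ given $\mathcal G_v$ and $S\cap B_v=\emptyset$. By maximality,

$$\mu(S\cap B'=\emptyset)\le2^{-\eta|B'|}\quad\text{for all }B'\subseteq\Omega\setminus(A_v\cup B_v). \tag{10}$$

Call $u$ a *conflict* of $v$ if $u<v$ and $A_u\cap B_v=\emptyset$. We claim that, for $1\le j\le r$, there are $O(b^{j-1/2})$ conflicts $u\notin E_v$ with $|A_u\setminus A_v|=j$.

Fix $Z\subseteq A_v$ of size $r-j$, and consider only the $Z$-paths of length at most $j$ that avoid $A_v\cup B_v$. A path of length $j$ is *heavy* if its elements together with $Z$ form a set $A_u$ with $u\in[v-1]\setminus E_v$. A shorter path is heavy if it has at least $\sqrt b$ heavy extensions by one element.

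Suppose that the empty path is heavy. By Equation 10, with $\mu$-probability at least $1-jM^{j-1}2^{-b^{1/4}}>0$, every heavy path of length less than $j$ has a heavy extension by an element of $S$. Following these extensions from the empty path gives $A_u\subseteq Z\cup S$ for some $u\in[v-1]\setminus E_v$. This contradicts $\mathcal G_v$, so the empty path is not heavy.

Every heavy path of length $j$ therefore has a step at which a path that is not heavy is extended to one that is. There are fewer than $\sqrt b$ choices at that step, and at most $M$ at each other step. So there are at most $j\sqrt b\,M^{j-1}$ heavy paths of length $j$. Distinct conflicts $u\notin E_v$ with $A_u\cap A_v=Z$ give distinct such paths. Summing over at most $2^r$ sets $Z$ proves the claim.

*Step 3: sampling.* Let $Q$ contain each element of $\Omega$ independently with probability $p=(\log b)/b$. Put $t=\lceil\log b+(\log b)^{2/3}\rceil$. Say that $v$ *survives* if $A_v\subseteq Q$, $|B_v\cap Q|\le t$, and no conflict $u$ of $v$ has $A_u\subseteq Q$.

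Condition on $A_v\subseteq Q$. Then $|B_v\cap Q|$ is binomial with mean at most $\log b+o(1)$. By Chebyshev's inequality it exceeds $t$ with probability $o(1)$. Each $A_u$ with $u\ne v$ has an element outside $A_v$, so the expected number of conflicts with $A_u\subseteq Q$ is at most

$$|E_v|\,p+\sum_{j=1}^rO(b^{j-1/2})\,p^j=o(1).$$

Thus each $v$ survives with probability $(1-o(1))p^r$.

For every $Q$, the pairs $(A_v,B_v\cap Q)$ of the surviving indices satisfy the hypothesis of the skew Bollobás theorem. Taking expectations gives

$$(1-o(1))\,Np^r\le\binom{r+t}{r}=(1+o(1))\frac{(\log b)^r}{r!}.$$

Hence $N\le(1+o(1))b^r/r!$. ∎

Lemma 3 is asymptotically sharp, as the $r$-subsets of $[b+r]$ show. When the sets $E_v$ are empty, it bounds the number of rules that fire with probability at least $2^{-b}$ in a monotone decision list of width $r$. The closest earlier result that we know is due to Lovett, Wu et al. (2020). They show that any decision list of width $r$ can be approximated to within $2^{-b}$ by $(2+b/r)^{O(r)}$ of its rules. Their result covers all widths and does not need monotonicity, but it does not give the leading constant that Theorem 1 requires.

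## 5. COUNTING INTERACTION PATTERNS OF HIGH ORDER

**Theorem 2.** *Fix $0<\varepsilon<1$, and let $L=\log m$.*

*(a) Uniformly for $k\ge(1+\varepsilon)L$, and in particular for full patterns,*

$$\frac{MB(n)}{IP_k(n)}=\exp\Big(\big(\tfrac12+o(1)\big)L^2\Big). \tag{11}$$

*(b) For $1\le k\le(1-\varepsilon)L$ and large $m$, the ratio is at least $\exp(m^\varepsilon/3)$.*

*The same statements hold for $BN(m)/DP_k(m)$.*

The ratio in Equation 11 comes from roughly the first $2L$ nodes of a topological order. A family with appreciably fewer than $L$ elements is very likely to lie inside a later family, and it then adds nothing to the pattern.

We need one estimate. Let $\Pi(\ell)=\prod_{i=\ell}^{2\ell-1}\binom i\ell$. With $x=i/\ell$, Stirling's formula gives $\ln\binom i\ell=\ell\,[x\ln x-(x-1)\ln(x-1)]+O(\log\ell)$. The expression in brackets has integral $2\ln2-\frac12$ over $[1,2]$. Therefore

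$$\Pi(\ell)=2^{\binom{2\ell}2}\exp\big(-\ell^2/2+O(\ell\log\ell)\big). \tag{12}$$

By Equations 3 and 5, it suffices in each part to estimate $DP_k(m)/BN(m)$.

*Proof of (a), upper bound on the number of patterns.* Call a DAG *reduced* if no family with at least two elements is contained in another family. If $F_v$ is contained in another family, deleting the arcs into $v$ does not change the pattern. So every pattern comes from a reduced DAG.

Let $\ell=\lfloor L-3\log L\rfloor$ and $s=2\ell$, and take a random $s$-split $(H,U)$. By Equation 2, $DP_k(m)/BN(m)=O(\Pr(H\text{ is reduced}))$.

Condition on the DAG on $U$. Suppose that one of its nodes has between $1$ and $\ell-1$ parents. The family of that node lies in the family of each node outside $U$ independently, with probability at least $2^{-\ell}$. So $H$ is reduced with probability at most $(1-2^{-\ell})^{m-s}\le e^{-L^3/2}$.

In the remaining DAGs on $U$, every node has either no parents or at least $\ell$ parents. Fix a topological order. A node with $i$ predecessors has one possible parent set if $i<\ell$, and at most $(\ell+1)\binom i\ell$ if $\ell\le i<2\ell$. So there are at most $s!\,(\ell+1)^\ell\,\Pi(\ell)$ such DAGs. Dividing by $BN(s)\ge2^{\binom s2}$ and using Equation 12 gives

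$$DP_k(m)/BN(m)\le\exp\big(-L^2/2+O(L\log L)\big).\qquad∎$$

*Proof of (a), lower bound on the number of patterns.* Fix $0<\delta<\varepsilon$. Let $\ell=\lceil(1+\delta)L\rceil$, $q=\lceil2/\delta\rceil$ and $s=8q\ell$. For large $m$ we have $k\ge\ell+2$.

Take a random $s$-split $(H,U)$, and number the nodes of $U$ as $1,\dots,s$ in the order of their labels. Call the split *regular* if the following two conditions hold.

- Nodes $1,\dots,\ell$ have no parents.
- For $\ell\le i<s$, node $i+1$ has exactly $d_i=\max(\ell,\lfloor i/2\rfloor)$ parents. They all lie among $1,\dots,i$, and one of them is $i$.

Node $i+1$ has $(d_i/i)\binom i{d_i}$ possible parent sets. Here $d_i/i\ge1/3$, and $\binom i{d_i}\ge2^i/(i+1)$ when $i\ge2\ell$. By Equation 12 and $BN(s)\le s!\,2^{\binom s2}$,

$$\Pr(\text{regular})\ge\exp\big(-\ell^2/2-O_\delta(L\log L)\big). \tag{13}$$

Condition on regularity. A *private set* of $v$ is a subset of $F_v$ of size $\ell+1$ that lies in no other family. We claim that, with probability $1-o(1)$, every node other than the first $\ell$ nodes of $U$ has a private set.

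For such a node $v\in U$, take $v$ together with its first $\ell$ parents. This set lies in no earlier family of $U$. It cannot lie in the family of a later node $i+1$ with $d_i=\ell$. For any other later node $i+1$ of $U$, it lies in the family with probability at most $((d_i-1)/(i-1))^\ell\le2^{-\ell}$. The bound $2^{-\ell}$ also holds for each node outside $U$. The total probability of failure is at most $sm2^{-\ell}=o(1)$.

By Hoeffding's inequality, a node $v\notin U$ has at least $s/4\ge q\ell$ parents in $U$, except with probability at most $e^{-s/8}\le m^{-2}$. Given these parents, choose $q$ disjoint $\ell$-sets among them. Each lies in the family of some other node outside $U$ with probability at most $m2^{-\ell}\le m^{-\delta}$. These $q$ events concern disjoint sets of arcs, so they all occur with probability at most $m^{-2}$. If one of them fails, its $\ell$-set together with $v$ is private, since no node of $U$ has $v$ in its family. Summing over $v$ proves the claim.

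Next we show that a pattern of order $k$ comes from at most $m^3$ regular splits that have these private sets. For each $(\ell+1)$-set $A$ in the pattern, form

$$\{x:A\cup\{x\}\text{ is in the pattern}\}.$$

This is the union of the families that contain $A$. The minimal sets obtained in this way are exactly the $m-\ell$ families that have private sets, so the pattern determines those families.

The set of the first $\ell$ nodes is the family of node $\ell+1$ with one element removed, so there are at most $m^2$ candidates for it. This set determines $H$, as follows. Regard its nodes as placed. An unassigned family with exactly one unplaced node must be the family of that node, which can then be placed. By acyclicity such a family exists until all nodes are placed. Finally, $U$ consists of its last node and the ancestors of that node, which leaves at most $m$ choices for $U$.

Equations 2 and 13 now give

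$$DP_k(m)/BN(m)\ge\exp\big(-(1+\delta)^2L^2/2-O_\delta(L\log L)\big).$$

Since $\delta$ can be arbitrarily small, (a) follows. ∎

*Proof of (b).* Take a random $s$-split with $s=\lfloor m/2\rfloor$. The probability that some $k$-subset of $U$ lies in the family of no node outside $U$ is at most

$$m^k(1-2^{-k})^{m/2}\le\exp(L^2-m^\varepsilon/2).$$

For all other splits, the pattern of order $k$ does not depend on the DAG on $U$. By Equation 2,

$$DP_k(m)/BN(m)=O\big(\exp(L^2-m^\varepsilon/2)+1/BN(s)\big)=o\big(\exp(-m^\varepsilon/3)\big).\qquad∎$$

## 6. A COMPARISON OF THE NUMBER OF STRUCTURES AND INTERACTION PATTERNS

The ratio $MB(n)/IP_k(n)$ is the average number of MB structures per pattern. Table 1 shows how it changes with $k$. The first row uses $IP_1(n)=2^m$, since a pattern of order one is just the set of variables in the blanket. The fifth row follows from Theorem 1, monotonicity in $k$, and Theorem 2(b).

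**Table 1:** Asymptotic size of $\log(MB(n)/IP_k(n))$ for $m=n-1$ predictors. For reference, $\log MB(n)\sim m^2/2$. Constants are rounded to three decimals.

| Order $k$ | $\log(MB(n)/IP_k(n))$ |
|---|---|
| 1 | $0.500\,m^2$ |
| 3 | $0.943\,m^{3/2}$ |
| 4 | $1.363\,m^{4/3}$ |
| 5 | $1.771\,m^{5/4}$ |
| $k\to\infty$ with $k=o(\log m)$ | $m^{1+o(1)}$ |
| $k\ge(1+\varepsilon)\log m$ | $0.721\,(\log m)^2$ |

Order three already attains the leading term $m^2/2$ of $\log MB(n)$. This does not mean that a typical structure can be recovered from its low-order interactions, since the patterns in the lower bound come from a small and special collection of structures. Beyond order $(1+\varepsilon)\log m$, further interactions do not change the leading term of the logarithm of the ratio, and the ratio still grows faster than any polynomial in $m$.

Two cases are not settled here. Patterns of order two are moral graphs, and Equation 6 does not extend to them: it would give $2^{o(m^2)}$ patterns, whereas split graphs alone give at least $2^{\lfloor m^2/4\rfloor}$. For $k\sim\alpha\log m$ with $0<\alpha\le1$, we have only bounds. When $\alpha<1$, they place the logarithm of the ratio between $m^{1-\alpha-o(1)}$ and $m^{1+o(1)}$.

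## 7. SUMMARY

We have counted, asymptotically, the MB structures that can be told apart by the interactions in the conditional distribution of the target. For each fixed order $k\ge3$, the logarithm of the ratio of structures to patterns is asymptotic to $c_km^{k/(k-1)}$. It falls from a power of $m$ to the order of $(\log m)^2$ as $k$ passes $\log m$. With all orders recorded, there are on average $\exp((\frac12+o(1))(\log_2m)^2)$ MB structures per pattern. Thus, while a Markov equivalence class contains on average a bounded number of BN structures, the average number of MB structures that share all their interactions is superpolynomial in the number of variables.

## References

Acid, S., L. M. de Campos, et al. (2005). Learning Bayesian network classifiers: searching in a space of partially directed acyclic graphs. Machine Learning **59**(3): 213-235.

Alweiss, R., S. Lovett, et al. (2021). Improved bounds for the sunflower lemma. Annals of Mathematics **194**(3): 795-815.

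Balogh, J., R. Morris, et al. (2015). Independent sets in hypergraphs. Journal of the American Mathematical Society **28**(3): 669-709.

Bollobás, B. (1965). On generalized graphs. Acta Mathematica Academiae Scientiarum Hungaricae **16**: 447-452.

Frankl, P. (1982). An extremal problem for two families of sets. European Journal of Combinatorics **3**: 125-127.

Gillispie, S. B. and M. D. Perlman (2001). Enumerating Markov equivalence classes of acyclic digraph models. Proceedings of the Seventeenth Conference on Uncertainty in Artificial Intelligence.

Kalai, G. (1984). Intersection patterns of convex sets. Israel Journal of Mathematics **48**: 161-174.

Li, Y., K. Korb, et al. (2019). The complexity of morality: checking Markov blanket consistency with DAGs via morality. arXiv:1903.01707.

Lovett, S., K. Wu, et al. (2020). Decision list compression by mild random restrictions. Proceedings of the 52nd ACM Symposium on Theory of Computing. arXiv:1909.10658.

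Robinson, R. W. (1973). Counting labeled acyclic digraphs. New Directions in the Theory of Graphs, Academic Press: 239-273.

Roos, T., H. Wettig, et al. (2005). On discriminative Bayesian network classifiers and logistic regression. Machine Learning **59**(3): 267-296.

Saxton, D. and A. Thomason (2015). Hypergraph containers. Inventiones Mathematicae **201**(3): 925-992.

Schmid, D. and A. Sly (2022). On the number and size of Markov equivalence classes of random directed acyclic graphs. arXiv:2209.04395.

Stanley, R. P. (1973). Acyclic orientations of graphs. Discrete Mathematics **5**: 171-178.

Varando, G., C. Bielza, et al. (2015). Decision boundary for discrete Bayesian network classifiers. Journal of Machine Learning Research **16**: 2725-2749.

Visweswaran, S. and G. F. Cooper (2014). Counting Markov blanket structures. arXiv preprint, July 2014.
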